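# Passing Every Spanning Test: Factor Selection at a Polylogarithmic Hurdle under I.I.D. Normal Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor model is judged by spanning tests: each included factor should add to the Sharpe ratio of the others, and no excluded factor should add much. We show that a model with both properties can be learned from $T$ i.i.d. normal returns on $N$ candidate factors. The covariance matrix is unknown and only needs to be nonsingular, and the squared maximum Sharpe ratio is at most $T$. No sparsity or minimum signal condition is imposed. On the scale of $t$-statistics, the hurdle is of order $(\log T)^{3/2}\sqrt{\log(NT)}$, provided this is at most $\sqrt T$. With high probability, the guarantee holds in the population for all $2^N$ ways of adding, dropping and swapping factors at once. It extends to returns with bounded kurtosis when a sufficiently small model nearly spans the stochastic discount factor. When $\log N\le T$, no method can use a hurdle of smaller order than $\sqrt{\log N}$, while best-subset selection can fail at hurdles up to order $N^{1/3}$. Our procedure uses combinatorial search and does not run in polynomial time.

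**JEL classification:** C52, C55, C58, G12

**Keywords:** Stochastic discount factor; Spanning tests; Factor zoo; Model selection; Sample splitting

## 1 Introduction

Cochrane (2011) asks which characteristics carry independent information about expected returns and which are subsumed by others. For traded factors, the accepted way to answer is a spanning regression (Barillas and Shanken, 2017; Fama and French, 2018). A factor is redundant if it has no alpha against the rest of the model, and a model is incomplete if an excluded factor has a sizable alpha against it. A model free of both defects always exists in the population. The statistical question is whether one can be found from a single history of returns.

Our starting point is *Learning the Stochastic Discount Factor* (2024, hereafter LSDF), which sets the same two goals for the stochastic discount factor (SDF). It screens factors with the MAXSER regression of Ao et al. (2019) on one subsample and prunes them by tests on another. Its screening theorem needs sparsity, a minimum signal and an irrepresentable condition. These are demanding in a zoo of weak and highly correlated factors. Its inference theorem concerns a fixed model, whereas the pruning chooses the model with the same observations that test it. Neither theorem says that the final model is free of the two defects.

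The difficulty is that every alpha depends on the model. A holdout sample can reveal that a model fails. Repairing the model then changes all the alphas, and the holdout is no longer independent of the model to be tested. One can instead protect against all models of size $p$ at once, but the critical value then grows like $\sqrt p$ in the worst case (Berk et al., 2013). In a large model, a factor could then be substantial and still go undetected.

We show that this polynomial cost can be avoided. Let $\theta(S)$ be the squared maximum Sharpe ratio of the factors in $S$. For a hurdle $\lambda$ and a tolerance $\varepsilon$, we construct a model $\widehat S$ such that, with high probability,

$$
T\log\frac{1+\theta(S)}{1+\theta(\widehat S)}\le(1+\varepsilon)\lambda\,|S\setminus\widehat S|-(1-\varepsilon)\lambda\,|\widehat S\setminus S|\qquad\text{for every }S. \tag{1.1}
$$

This is a statement about population Sharpe ratios, and $\lambda$ is on the scale of a squared $t$-statistic. It says that every group of included factors clears the hurdle and that no group of excluded factors exceeds it, up to the tolerance. It also bounds the gain from every swap.

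For i.i.d. normal returns with a nonsingular covariance matrix and squared maximum Sharpe ratio at most $T$, we obtain (1.1) for every $\lambda\le T$ above a multiple of $(\log T)^3\log(NT)$. If a model with $p/3$ factors spans the SDF and $p$ is not too large, $\log T$ can be replaced by $\log p$. Bounded kurtosis can then replace normality, provided $p^3\log N$ is at most $T$ up to logarithmic factors. This is essentially the growth condition of LSDF.

The method splits the sample into logarithmically many blocks. On each block it solves a best-subset version of the MAXSER regression, with a cost for changing the previous model. This cost rises slightly from block to block. We prove that each block halves a bound on the remaining violation of (1.1), so the bound becomes negligible before the blocks run out.

Our paper relates to three lines of work. The first selects factors from the zoo. Harvey et al. (2016) propose multiple-testing hurdles, and Feng et al. (2020) test a new factor against many controls. Feng et al. (2026) study stepwise selection, and Uematsu and Tanaka (2026) study portfolios formed after screening. Consistency results of this kind aim at a true set of factors, as do those of Zhang et al. (2026) for correlated regression designs. Inequality (1.1) remains informative when no such set can be identified.

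The second line concerns selection and inference in regression. Penalized least squares gives oracle inequalities for the total prediction error (Birgé and Massart, 2001; Verzelen, 2012). These do not control the contribution of each variable, and Proposition 2 shows that the difference is real. G'Sell et al. (2013) call a variable false when its coefficient in the selected model is zero, and they estimate the rate of such errors. Inequality (1.1) rules them out. Selective inference (Lee et al., 2016) gives valid tests for a selected model, but does not ensure that the model passes them. Adaptive data analysis (Dwork et al., 2015) controls the reuse of a sample. Gribelyuk et al. (2026) answer $k$ adaptively chosen bounded queries to accuracy $a$ with about $\sqrt k/a+1/a^2$ observations. That guarantee covers the queries actually asked, whereas (1.1) covers exponentially many nonlinear comparisons. We know of no earlier result that gives (1.1) for arbitrary covariance matrices at a hurdle that is subpolynomial in the model size.

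The third line supplies ideas for the proof. Inequality (1.1) has the form of the conclusion of Ekeland's (1974) variational principle. Solving a sequence of increasingly anchored problems on fresh data is known in stochastic convex optimization (Allen-Zhu, 2018; Feldman et al., 2020). Our problem is discrete and has no convexity, and Lemma 2 uses the monotonicity of the maximum Sharpe ratio in its place. Our initial step and our treatment of heavy tails follow the median-of-means tournaments of Lugosi and Mendelson (2020).

Section 2 presents the method and the main theorem. Section 3 gives two benchmarks, and Section 4 concludes. All proofs are in Appendix A.

We write $[N]=\{1,\dots,N\}$ and $d(S,S')=|S\setminus S'|+|S'\setminus S|$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $C$ denote positive universal constants.

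## 2 Methodology and theory

### 2.1 The SDF and spanning tests

**Assumption 1** *The excess returns $\mathbf R_1,\dots,\mathbf R_T\in\mathbb R^N$, $N\ge2$, are i.i.d. with mean $\boldsymbol\mu$ and positive definite covariance matrix $\boldsymbol\Sigma$.*

A model is a set $S\subset[N]$. Its SDF loadings are $\mathbf b_S=\boldsymbol\Sigma_S^{-1}\boldsymbol\mu_S$, and $\theta(S)=\boldsymbol\mu_S^\top\mathbf b_S$, with $\theta(\emptyset)=0$. Put $L(S)=\log(1+\theta(S))$. The regression of a constant on returns, which underlies Britten-Jones (1999) and MAXSER, has risk

$$
V(S)=\min_{\boldsymbol\omega}E(1-\boldsymbol\omega^\top\mathbf R_S)^2=e^{-L(S)}.
$$

For $A\subset B$, define the *gain*

$$
G(A,B)=T\{L(B)-L(A)\}\ge0.
$$

Suppose $B=A\cup\{j\}$, and let $\alpha$ and $\sigma^2$ be the intercept and residual variance of factor $j$ regressed on $A$. The loading of $j$ in $\mathbf b_B$ is $\alpha/\sigma^2$, and

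$$
G(A,B)=T\log(1+t^2/T),\qquad t^2=\frac{T\alpha^2}{\sigma^2(1+\theta(A))}.
$$

Thus the gain is essentially the population value of the squared $t$-statistic of the alpha. For larger $B\setminus A$, it plays the same role for the test of Gibbons et al. (1989).

Fix $\lambda>0$ and $\varepsilon\in(0,1)$. We say that $\widehat S$ *passes every spanning test* if (1.1) holds. With $\Phi(S)=TL(S)-\lambda|S|$, this means

$$
\Phi(S)\le\Phi(\widehat S)+\varepsilon\lambda\,d(S,\widehat S)\qquad\text{for all }S\subset[N]. \tag{2.1}
$$

Any maximizer of $\Phi$ passes. Particular choices of $S$ in (1.1) give four properties.

1. **No redundant factors.** $G(\widehat S\setminus D,\widehat S)\ge(1-\varepsilon)\lambda|D|$ for every $D\subset\widehat S$.
2. **No missing factors.** $G(\widehat S,\widehat S\cup D)\le(1+\varepsilon)\lambda|D|$ for every $D$ disjoint from $\widehat S$.
3. **Near efficiency.** $L(\widehat S)\ge L(S)-(1+\varepsilon)\lambda|S\setminus\widehat S|/T$ for every $S$.
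4. **Parsimony.** If the full SDF has support $S^\circ$, then $(1-\varepsilon)|\widehat S\setminus S^\circ|\le(1+\varepsilon)|S^\circ\setminus\widehat S|$. Factors outside the support enter only as substitutes for omitted ones.

### 2.2 Assumptions

The procedure searches over models with at most $p$ factors, for an integer $p\ge1$. Define the *effective number of factors*

$$
s_\lambda=\min_{S\subset[N]}\big\{|S|+G(S,[N])/\lambda\big\}.
$$

It is at most the size of the support of the SDF. Whether or not the SDF is sparse, it is also at most $TL([N])/\lambda$.

**Assumption 2** *$p\ge3s_\lambda$.*

For a failure probability $\delta\in(0,1/2)$, let

$$
J=\lceil\log_2(4p/\varepsilon)\rceil,\qquad \ell=\log\{2N(J+1)/\delta\},\qquad n=\lfloor T/(J+1)\rfloor.
$$

**Assumption 3** *For a sufficiently small universal constant $c$, one of the following holds.*

*(a) Returns are normal and $pJ\ell\le cT$. In this case set $\kappa=3$.*

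*(b) $E(v+\mathbf w^\top\mathbf R_t)^4\le\kappa\{E(v+\mathbf w^\top\mathbf R_t)^2\}^2$ for all $v\in\mathbb R$ and $\mathbf w\in\mathbb R^N$, and $\kappa p^3J\ell\le cT$.*

The moment condition in (b) holds whenever all portfolios have uniformly bounded kurtosis. Normal returns satisfy it with $\kappa=3$.

### 2.3 Selection with rising switching costs

We first estimate gains from a block of $n$ observations. Let $\widehat V(S)$ be the in-sample version of $V(S)$, and let $A\subset B$ with $|B\setminus A|\le k$. Under Assumption 3(a), put

$$
\widehat G_k(A,B)=T\log\{\widehat V(A)/\widehat V(B)\}.
$$

Under Assumption 3(b), divide the block into $M=\lceil16k\ell\rceil$ groups of size $\lfloor n/M\rfloor$. Let $\widehat V_i(A)$ be computed from group $i$. Let $\widehat V_i(A,\mathbf w)$ be the same quantity after the single portfolio $\mathbf w^\top\mathbf R_{B\setminus A}$ is added to $A$. Using the lower median, put

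$$
\widehat G_k(A,B)=\sup_{\mathbf w\ne0}\ \operatorname*{median}_{i\le M}\ T\log\{\widehat V_i(A)/\widehat V_i(A,\mathbf w)\}.
$$

In both cases $\widehat G_k(A,A)=0$, and undefined or infinite values are replaced by zero.

**Algorithm**

**Input:** $(\mathbf R_t)_{t\le T}$, $\lambda$, $\varepsilon$, $\delta$, $p$.

**Output:** $\widehat S$.

**Step I.** Form disjoint blocks $0,\dots,J$, each with $n$ observations.

**Step II.** On block 0, compute

$$
S_0\in\operatorname*{argmin}_{|S|\le p}\ \max_{|S'|\le p}\widehat G_p(S,S\cup S').
$$

**Step III.** For $r=1,\dots,J$, let $A=S_{r-1}$ and use block $r$ to compute

$$
S_r\in\operatorname*{argmax}_{|S|\le p}\Big\{\widehat G_k(A,S\cup A)-\widehat G_k(S,S\cup A)-\lambda|S|-\frac{r\varepsilon\lambda}{3J}\,k\Big\},\qquad k=d(S,A).
$$

**Step IV.** Return $\widehat S=S_J$.

Under normality, Step III simply maximizes

$$
-T\log\widehat V(S)-\lambda|S|-\frac{r\varepsilon\lambda}{3J}\,d(S,S_{r-1}).
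$$

### 2.4 The selected model passes every spanning test

**Theorem 1** *Under Assumptions 1–3, if*

$$
\lambda\ge C\kappa\,\varepsilon^{-2}J^3\ell,
$$

*then with probability at least $1-\delta$ the model $\widehat S$ satisfies (1.1) for all $S\subset[N]$.*

*Proof:* See Appendix A.3.

The competing models in Theorem 1 may have more than $p$ factors. The constants do not depend on $\boldsymbol\mu$ or $\boldsymbol\Sigma$. Under normality, $p$ can be taken so large that Assumption 2 requires no sparsity.

**Corollary 1** *Suppose that Assumption 1 holds, returns are normal, $T\ge2$ and $\theta([N])\le T$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that if*

$$
C_\varepsilon(\log T)^3\log(NT/\delta)\le\lambda\le T,
$$

*then the algorithm with $p=\lceil3T\log(1+T)/\lambda\rceil$ satisfies (1.1) with probability at least $1-\delta$.*

*Proof:* See Appendix A.3.

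The idea is as follows. A fresh block compares the current model with all models at distance $k$, with an error of order $k\sqrt{\lambda J\ell}$. This error depends on the distance moved and not on the size of the model. A switching cost somewhat above this error per factor prevents moves driven by noise. The length of the move is then limited by the current violation of (2.1), and the error made over that length is at most half of the violation. After $J$ rounds little violation remains, and the switching costs have used only part of the tolerance.

### 2.5 The SDF portfolio

Let $\widehat{\boldsymbol\omega}$ be the least squares coefficient of the constant 1 on the factors in $\widehat S$, computed from $n'$ further independent observations. It is proportional to the plug-in SDF loadings. Let $SR_+$ be the positive part of its population Sharpe ratio, with $SR_+=0$ if $\widehat{\boldsymbol\omega}=0$.

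**Corollary 2** *Under the conditions of Theorem 1, suppose that $n'\ge C\kappa\{p+\log(1/\delta)\}$ and $n'\ge4\kappa T/\{(1-\varepsilon)\delta\lambda\}$. Then with probability at least $1-3\delta$,*

$$
\log(1+SR_+^2)\ge\max_{S\subset[N]}\big\{\log(1+\theta(S))-(1+\varepsilon)\lambda|S|/T\big\}.
$$

*Proof:* See Appendix A.4.

## 3 Benchmarks

### 3.1 The lowest possible hurdle

Let $z_u$ be the upper $u$-quantile of the standard normal distribution.

**Proposition 1** *Suppose that a selection rule satisfies (1.1) with probability at least $1-\delta$ whenever returns are i.i.d. $N(\boldsymbol\mu,\mathbf I)$ and $\boldsymbol\mu$ has at most one nonzero entry. Then*

$$
(1+\varepsilon)\lambda\ge T\log\big(1+z_{\delta/N}^2/T\big).
$$

*Proof:* See Appendix A.5.

When $\log(N/\delta)\le T$, the right-hand side is of order $\log(N/\delta)$. For fixed $\varepsilon$ and $\kappa$, the hurdle in Theorem 1 is therefore optimal up to a power of $\log(2p)$.

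### 3.2 Best-subset selection

The natural alternative is to maximize the sample version of $\Phi$. Let $\widetilde S$ maximize $-T\log\widehat V(S)-\lambda|S|$ on the full sample. By construction, it passes every spanning test in the sample. It need not do so in the population, even if the factors are nearly uncorrelated.

**Proposition 2** *There are universal constants $c_1,c_2,C_1>0$ with the following property. If $C_1\log N\le\lambda\le c_1N^{2/3}$, there exist a vector $\boldsymbol\mu_0$ and a matrix $\boldsymbol\Sigma$, with eigenvalues in $[0.9,1.1]$, such that the following holds for i.i.d. $N(\boldsymbol\mu_0/\sqrt T,\boldsymbol\Sigma)$ returns and all large $T$. With probability at least $0.9$, some $j\notin\widetilde S$ has*

$$
G(\widetilde S,\widetilde S\cup\{j\})\ge c_2N/\sqrt\lambda\ge2\lambda.
$$

*Proof:* See Appendix A.6.

In these economies, Theorem 1 applies with $p=3N$ and large $T$ as soon as $\lambda$ exceeds a multiple of $(\log N)^4$, for fixed $\varepsilon$ and $\delta$. Best-subset selection fails because many factors lie at the hurdle. Those left out have unluckily low sample means, and their errors add up to hide the alpha of a factor that loads slightly on all of them.

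## 4 Conclusions

Under i.i.d. normal returns and a mild bound on the Sharpe ratio, one can learn a factor model with no redundant and no missing factors at a polylogarithmic hurdle. This does not require identifying a true set of factors or restricting their correlations. The same holds under bounded kurtosis when a sufficiently small model nearly spans the SDF.

The result is theoretical and has limits. The search is combinatorial, the constants are not calibrated for samples of a few hundred months, and serial dependence is not covered. We also do not know whether the factor $J^3$ in the hurdle can be removed.

## Appendix A Proofs

We use throughout that $J\ge3$ and $e^\ell\ge16N$. Under Assumption 3, we also have $T/n\le3J$.

### A.1 Estimating one gain

**Lemma 1** *Under Assumptions 1 and 3, there is a universal $C_0$ such that, for fixed $A\subset B$ with $|B|\le2p$ and any integer $k$ with $\max(1,|B\setminus A|)\le k\le2p$,*

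$$
P\Big(\big|\widehat G_k(A,B)^{1/2}-G(A,B)^{1/2}\big|>\sqrt{C_0\kappa J\ell k}\Big)\le e^{-4k\ell}.
$$

*Proof.* Let $a=|A|$ and $m=|B\setminus A|$. We may assume $m\ge1$.

Put $\varphi(\rho)=\sqrt{\log(1+\rho^2)}$ for $\rho\ge0$. Since $\log(1+\rho^2)\ge\rho^2/(1+\rho^2)$, we have $0\le\varphi'(\rho)\le\sqrt2/(1+\rho)$. Hence, for $t\le1/2$,

$$
|\hat\rho-\rho|\le t(1+\rho)\quad\Longrightarrow\quad|\varphi(\hat\rho)-\varphi(\rho)|\le3t. \tag{A.1}
$$

**Case (a).** Define $\rho,\hat\rho\ge0$ by $1+\rho^2=V(A)/V(B)$ and $1+\hat\rho^2=\widehat V(A)/\widehat V(B)$. Let $\mathbf X_S$ be the matrix of returns on $S$ in the block. Given $\mathbf X_A$,

$$
\mathbf X_{B\setminus A}=\mathbf 1\boldsymbol\alpha^\top+\mathbf X_A\boldsymbol\beta+\mathbf E,
$$

where the rows of $\mathbf E$ are i.i.d. $N(0,\boldsymbol\Omega)$ and $\boldsymbol\alpha^\top\boldsymbol\Omega^{-1}\boldsymbol\alpha=\theta(B)-\theta(A)$.

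Let $\mathbf q$ be the residual of $\mathbf 1$ on the columns of $\mathbf X_A$. Take an orthonormal basis of the orthogonal complement of these columns, with first vector $\mathbf q/\|\mathbf q\|$. In this basis, the residual of $\mathbf X_{B\setminus A}$ has first row $\mathbf g\sim N(\|\mathbf q\|\boldsymbol\alpha,\boldsymbol\Omega)$. Its other $n-a-1$ rows have an independent Wishart Gram matrix $\mathbf W$. Therefore

$$
n\widehat V(B)=\|\mathbf q\|^2\{1-\mathbf g^\top(\mathbf g\mathbf g^\top+\mathbf W)^{-1}\mathbf g\}=\frac{n\widehat V(A)}{1+\mathbf g^\top\mathbf W^{-1}\mathbf g}.
$$

The ratio $\mathbf g^\top\boldsymbol\Omega^{-1}\mathbf g/\mathbf g^\top\mathbf W^{-1}\mathbf g$ is $\chi^2_{n-a-m}$ and independent of $\mathbf g$ (Muirhead, 1982, Theorem 3.2.12). It follows that

$$
\hat\rho=\frac{\|v\rho\,\mathbf e+\mathbf z\|}{\chi_{n-a-m}},\qquad v=\|\mathbf q\|\sqrt{1+\theta(A)}, \tag{A.2}
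$$

where $\mathbf e$ is a unit vector and $\mathbf z\sim N(0,\mathbf I_m)$.

Applying (A.2) to the pair $(\emptyset,A)$ gives the representation

$$
v=\chi_{n-a}\sqrt{n(1+\theta(A))}\,/\,Y.
$$

Here $Y^2$ is noncentral chi-squared with $n$ degrees of freedom and mean $n(1+\theta(A))$. The representation is trivially valid when $A=\emptyset$.

The norm of a normal vector with identity covariance is within $1+\sqrt{2x}$ of its root mean square, except with probability $2e^{-x}$. Apply this with $x=5k\ell$ to $\chi_{n-a}$, $Y$, $\chi_{n-a-m}$ and $\|\mathbf z\|$. The total failure probability is at most $8e^{-5k\ell}\le e^{-4k\ell}$.

By Assumption 3(a), $a+m\le n/2$ and $t=\sqrt{x/n}$ is small. Also $m\le x$. Outside the failure event we thus have

$$
|v/\chi_{n-a-m}-1|\le Ct,\qquad\|\mathbf z\|/\chi_{n-a-m}\le Ct.
$$

Hence $|\hat\rho-\rho|\le Ct(1+\rho)$. By (A.1), the error in the square root of the gain is at most $3C\sqrt T\,t$, and $Tt^2\le15J\ell k$.

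**Case (b).** Let $n_1=\lfloor n/M\rfloor$ and $\tau=\sqrt{\kappa/n_1}$. Then $\tau^2\le C\kappa J\ell k/T$, so $p\tau$ is small by Assumption 3(b).

In $L^2$, take an orthonormal basis $f_1,\dots,f_a$ of the span of $\mathbf R_A$. Let $e_0$ be the normalized residual of the constant on this span. Complete these with $e_1,\dots,e_m$ to an orthonormal basis of the span of $(1,\mathbf R_B)$. Let $\boldsymbol\Gamma$ be the sample Gram matrix of this basis in one group, and put

$$
\mathbf H=\boldsymbol\Gamma_{ee}-\boldsymbol\Gamma_{ef}\boldsymbol\Gamma_{ff}^{-1}\boldsymbol\Gamma_{fe}.
$$

For a unit vector $\mathbf u\in\mathbb R^m$, let $\mathbf Q_u$ have columns $(1,\mathbf 0)$ and $(0,\mathbf u)$, and put $\mathbf H_u=\mathbf Q_u^\top\mathbf H\mathbf Q_u$.

The sample inner product of two unit-norm elements has variance at most $\tau^2$. Consequently, the five matrices

$$
\boldsymbol\Gamma_{ff}-\mathbf I,\quad\boldsymbol\Gamma_{ee}-\mathbf I,\quad\boldsymbol\Gamma_{fe},\quad\mathbf Q_u^\top(\boldsymbol\Gamma_{ee}-\mathbf I)\mathbf Q_u,\quad\boldsymbol\Gamma_{fe}\mathbf Q_u
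$$

have expected squared Frobenius norms at most $\tau^2$ times $a^2$, $(m+1)^2$, $a(m+1)$, $4$ and $2a$, respectively. By Markov's inequality, with probability at least $0.9$ none of the squared norms exceeds 50 times its bound. Since $a\tau$ is small, this implies

$$
\|\boldsymbol\Gamma_{ff}-\mathbf I\|\le\tfrac12,\qquad\|\mathbf H-\mathbf I\|\le Cm\tau,\qquad\|\mathbf H_u-\mathbf I\|\le C\tau. \tag{A.3}
$$

Take a $(1/m)$-net of the unit sphere with at most $(3m)^m\le e^{k\ell}$ points. By Hoeffding's inequality, at every net point more than half of the groups satisfy (A.3), except with probability $e^{k\ell-0.32M}\le e^{-4k\ell}$. If $\|\mathbf u-\mathbf u'\|\le1/m$, then $\|\mathbf H_u-\mathbf H_{u'}\|\le2\|\mathbf H-\mathbf I\|/m$. So for every unit $\mathbf u$, more than half of the groups have $\|\mathbf H_u-\mathbf I\|\le3C\tau$.

Now fix any $\mathbf w\ne0$. The population residual of $\mathbf w^\top\mathbf R_{B\setminus A}$ on $\mathbf R_A$ is a nonzero multiple of $\rho_we_0+\sum_ju_je_j$, for some $\rho_w\ge0$ and unit $\mathbf u$. Adding this portfolio to $A$ divides $V(A)$ by $1+\rho_w^2$. Hence $\sup_{\mathbf w}T\varphi(\rho_w)^2=G(A,B)$.

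In a group, $\mathbf H$ is the Gram matrix of the sample residuals of $e_0,\dots,e_m$ on $\mathbf R_A$. Therefore

$$
\frac{\widehat V_i(A)}{\widehat V_i(A,\mathbf w)}=1+\hat\rho^2,\qquad\hat\rho=\frac{|\rho_w(\mathbf H_u)_{11}+(\mathbf H_u)_{12}|}{\sqrt{\det\mathbf H_u}}.
$$

More than half of the groups thus have $|\hat\rho-\rho_w|\le C'\tau(1+\rho_w)$. Apply (A.1), take the median, and take the supremum over $\mathbf w$. The error in the square root of the gain is at most $3C'\sqrt T\,\tau$, as required. □

### A.2 One round halves the violation

Say that a model $A$ has property $\mathcal P(\eta,g)$, with $\eta,g\ge0$, if

$$
\Phi(S)\le\Phi(A)+\eta\,d(S,A)+g\qquad\text{for all }S\subset[N].
$$

Let $S^*$ attain the minimum in the definition of $s_\lambda$. The next lemma is deterministic.

**Lemma 2** *Let Assumption 2 hold, $0<\zeta\le1/9$ and $\eta+51\zeta\lambda\le\lambda/2$. Suppose that $|A|\le p$ and that $A$ has property $\mathcal P(\eta,g)$. For each $S$ with $|S|\le p$, write*

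$$
k=d(S,A),\qquad G_1=G(A,S\cup A),\qquad G_2=G(S,S\cup A),
$$

*and suppose that nonnegative estimates satisfy $|\widehat G_i^{1/2}-G_i^{1/2}|\le\zeta\sqrt{\lambda k}$ for $i=1,2$. Let $A'$ maximize*

$$
\widehat G_1-\widehat G_2-\lambda|S|-\pi k,\qquad\pi=\eta+45\zeta\lambda,
$$

*over $|S|\le p$. Then $A'$ has property $\mathcal P(\eta+51\zeta\lambda,\,g/2)$.*

*Proof.* For $|S|\le p$, define

$$
y=\Phi(S)-\Phi(A)=G_1-G_2-\lambda(|S|-|A|),
$$

and let $\hat y$ be the same expression with $\widehat G_1,\widehat G_2$. Let $u=g+\eta k-y$, which is nonnegative by $\mathcal P(\eta,g)$. Primes on $k,y,\hat y,u$ denote their values at $S=A'$.

**The estimation error.** Applying $\mathcal P(\eta,g)$ to $S\cup A$ gives

$$
G_1\le(\lambda+\eta)|S\setminus A|+g\le\tfrac32\lambda k+g.
$$

Substituting the first of these bounds into the definition of $y$ gives

$$
G_2\le\eta|S\setminus A|+\lambda|A\setminus S|+g-y\le\lambda k+u.
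$$

Moreover,

$$
|\widehat G_i-G_i|\le2\zeta\sqrt{\lambda kG_i}+\zeta^2\lambda k\le\zeta(\lambda k+G_i)+\zeta^2\lambda k.
$$

Adding the two errors, we obtain

$$
|\hat y-y|\le5\zeta\lambda k+\zeta(g+u). \tag{A.4}
$$

**The length of the move.** The model $A$ is feasible and has $\hat y=k=0$, so $\hat y'\ge\pi k'$. Combining this with (A.4) and $y'=g+\eta k'-u'$ yields

$$
40\zeta\lambda k'+(1-\zeta)u'\le(1+\zeta)g. \tag{A.5}
$$

**Competitors with at most $p$ factors.** Let $D=d(S,A')$. There is nothing to prove if $y<y'$, so suppose $y\ge y'$. Then $k\le k'+D$ and $u\le u'+\eta D$. The optimality of $A'$ gives $\hat y-\hat y'\le\pi(k-k')\le\pi D$. Using (A.4) at $S$ and at $A'$,

$$
\begin{aligned}
y-y'&\le\pi D+5\zeta\lambda(2k'+D)+\zeta(2g+2u'+\eta D)\\
&\le(\pi+6\zeta\lambda)D+(10\zeta\lambda k'+2\zeta u')+2\zeta g.
\end{aligned}
$$

Since $\zeta\le1/9$, we have $2\zeta\le(1-\zeta)/4$. By (A.5), the middle term is then at most $(1+\zeta)g/4$. Also $(1+\zeta)/4+2\zeta\le1/2$. With $\eta'=\eta+51\zeta\lambda$, we conclude that

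$$
\Phi(S)\le\Phi(A')+\eta'd(S,A')+g/2. \tag{A.6}
$$

**Larger competitors.** Since $|S^*|\le s_\lambda\le p/3$, (A.6) holds at $S^*$. Let $|S|>p$. By the monotonicity of $L$, we have $\Phi(S)-\Phi(S^*)\le\lambda s_\lambda-\lambda|S|$. Because $\eta'\le\lambda/2$ and $d(S,S^*)\le|S|+s_\lambda$,

$$
\Phi(S)-\Phi(S^*)+\eta'd(S,S^*)\le\tfrac\lambda2(3s_\lambda-|S|)\le0.
$$

Adding (A.6) at $S^*$ and using the triangle inequality gives (A.6) at $S$. □

### A.3 Proofs of Theorem 1 and Corollary 1

Set $\zeta=\varepsilon/(153J)$. If $C\ge153^2C_0$ in Theorem 1, the error bound in Lemma 1 is at most $\zeta\sqrt{\lambda k}$.

**The good event.** Step II uses at most $(N+1)^{2p}\le e^{2p\ell}$ pairs of models, each with $k=p$. All of them satisfy the bound of Lemma 1, except with probability $e^{-2p\ell}\le\delta/(J+1)$.

For $r\ge1$, the model $S_{r-1}$ is independent of block $r$. At most $N^k$ models lie at distance $k$ from it, and each uses two estimates. Conditionally on $S_{r-1}$, all these estimates satisfy the bound, except with probability

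$$
2\sum_{k\ge1}N^ke^{-4k\ell}\le4e^{-3\ell}\le\delta/(J+1).
$$

We work on the intersection of these $J+1$ events, which has probability at least $1-\delta$.

**The initial model.** By Assumption 2, $|S^*|\le p$ and $G(S^*,[N])\le\lambda p/3$. The square root of the criterion in Step II is therefore at most $\sqrt{\lambda p/3}+\zeta\sqrt{\lambda p}$ at $S^*$. The same bound holds at its minimizer $S_0$. Taking $S'=S^*$ gives

$$
G(S_0,S_0\cup S^*)\le(3^{-1/2}+2\zeta)^2\lambda p\le\lambda p/2.
$$

Hence $G(S_0,[N])\le\lambda p/2+\lambda p/3\le\lambda p$. For every $S$,

$$
\Phi(S)-\Phi(S_0)\le G(S_0,[N])+\lambda|S_0|\le2\lambda p.
$$

**Induction.** Put $\eta_r=(51r+6)\zeta\lambda$ and $g_r=2^{1-r}\lambda p$. We have just shown that $S_0$ has property $\mathcal P(\eta_0,g_0)$. The switching cost in round $r$ is

$$
\frac{r\varepsilon\lambda}{3J}=51r\zeta\lambda=\eta_{r-1}+45\zeta\lambda,
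$$

and $\eta_J\le53J\zeta\lambda\le\varepsilon\lambda/2$. Lemma 2 therefore applies in every round, and $S_r$ has property $\mathcal P(\eta_r,g_r)$.

By the choice of $J$, $g_J\le\varepsilon\lambda/2$. Since $d(S,S_J)\ge1$ for $S\ne S_J$, inequality (2.1) follows. This proves Theorem 1. □

For Corollary 1, we have $s_\lambda\le T\log(1+T)/\lambda\le p/3$, so Assumption 2 holds. Since $\lambda\le T$, we have $p\le4T\log(1+T)/\lambda$. Hence $J=O(\log T)$ and $\ell=O(\log(NT/\delta))$, with constants depending only on $\varepsilon$. It follows that

$$
pJ\ell=O\big(T(\log T)^2\log(NT/\delta)/\lambda\big).
$$

For large $C_\varepsilon$, both Assumption 3(a) and the condition on $\lambda$ in Theorem 1 hold. □

### A.4 Proof of Corollary 2

Condition on $\widehat S$. Let $\mathbf f$ be an orthonormal basis in $L^2$ of the span of $\mathbf R_{\widehat S}$, and let $e$ be the residual of the constant on this span. Let $\boldsymbol\Gamma$ and $\mathbf g$ be the averages of $\mathbf f\mathbf f^\top$ and $\mathbf fe$ over the new sample. The population risk of $\widehat{\boldsymbol\omega}$ is $V(\widehat S)+\|\boldsymbol\Gamma^{-1}\mathbf g\|^2$.

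Theorem 1.1 of Oliveira (2016) states that, if $E\mathbf f\mathbf f^\top=\mathbf I$ and $E(\mathbf v^\top\mathbf f)^4\le\kappa\|\mathbf v\|^4$ for all $\mathbf v$, then with probability at least $1-\delta$ the smallest eigenvalue of $\boldsymbol\Gamma$ is at least

$$
1-C\sqrt{\kappa\{|\widehat S|+2\log(2/\delta)\}/n'}.
$$

By our first condition on $n'$, this is at least $1/2$.

Also $E\|\mathbf g\|^2\le\kappa V(\widehat S)|\widehat S|/n'$. By Markov's inequality and the second condition on $n'$, the risk is at most $V(\widehat S)\{1+(1-\varepsilon)\lambda|\widehat S|/T\}$ with probability at least $1-2\delta$.

The smallest risk among nonnegative multiples of $\widehat{\boldsymbol\omega}$ is $1/(1+SR_+^2)$. Hence

$$
\log(1+SR_+^2)\ge L(\widehat S)-(1-\varepsilon)\lambda|\widehat S|/T.
$$

By (1.1), the right-hand side is at least

$$
L(S)-\lambda\{(1+\varepsilon)|S\setminus\widehat S|+(1-\varepsilon)|S\cap\widehat S|\}/T
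$$

for every $S$, which gives the claim. □

### A.5 Proof of Proposition 1

Suppose the conclusion fails. Choose $a>0$ with $T\log(1+a^2)>(1+\varepsilon)\lambda$ and $\sqrt T\,a<z_{\delta/N}$. When $\boldsymbol\mu=0$, only the empty model satisfies (1.1). When $\boldsymbol\mu$ has the single nonzero entry $\mu_j=a$, only $\{j\}$ does.

Under $\boldsymbol\mu=0$, some $\{j\}$ is therefore selected with probability at most $\delta/N$. By the Neyman–Pearson lemma, under $\mu_j=a$ it is selected with probability at most

$$
P\{N(0,1)>z_{\delta/N}-\sqrt T\,a\}<1/2.
$$

This contradicts $1-\delta>1/2$. □

### A.6 Proof of Proposition 2

Index the factors by $0,\dots,k$, where $k=N-1$. Put $h=\sqrt\lambda$, $\gamma^2=1/(1600hk)$ and $\phi_0=(2\pi)^{-1/2}$. Taking $C_1$ large and $c_1$ small makes $h$ large and $h/\sqrt k$ small.

Let $\mathbf Z_t\sim N(\mathbf m/\sqrt T,\mathbf I)$, with $m_j=h$ for $j\ge1$ and $m_0=-\gamma k(h/2-\phi_0)$. Define the returns

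$$
R_{jt}=Z_{jt}\quad(j\ge1),\qquad R_{0t}=Z_{0t}+\gamma\sum_{j\ge1}Z_{jt}.
$$

Since $\gamma\sqrt k\le1/40$, the eigenvalues of $\boldsymbol\Sigma$ lie in $[0.9,1.1]$.

Let $\mathbf P_S$ be the projection onto the span of the coefficient vectors of the factors in $S$. As $T\to\infty$, $TL(S)\to\|\mathbf P_S\mathbf m\|^2$. Jointly over $S$, $-T\log\widehat V(S)$ converges in law to $\|\mathbf P_S\mathbf z\|^2$, where $\mathbf z\sim N(\mathbf m,\mathbf I)$. We analyze this limit.

For $I'\subset[k]$, put $W(I')=z_0+\gamma\sum_{j\in I'}z_j$. The model $[k]\setminus I'$ has criterion $\sum_{j\in[k]\setminus I'}(z_j^2-\lambda)$. Adding factor 0 changes it by

$$
\frac{W(I')^2}{1+\gamma^2|I'|}-\lambda.
$$

Let $\xi_j=z_j-h$ and $I=\{j\in[k]:\xi_j\le0\}$. Then $EW(I)=0$ and $\operatorname{Var}W(I)\le1+h$. Each of the following events has probability at least $0.99$.

1. $|\xi_j|<h$ for all $j\in[k]$, by the normal tail bound.
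2. $W(I)^2<\lambda/2$, by Chebyshev's inequality.
3. $\big||I|-k/2\big|\le5\sqrt k$, by Chebyshev's inequality.
4. For all $i$, the $i$th smallest $|\xi_j|$ is at least $i/(100k)$.

The last claim uses $P(|\xi_j|\le x)\le x$ and the identity of Daniels (1945): the order statistics of $k$ independent uniform variables satisfy $U_{(i)}\ge i/(ak)$ for all $i$ with probability $1-1/a$, for $a\ge1$.

On these events, the best model without factor 0 is $[k]\setminus I$, and it is almost surely unique. If $d(I',I)=i$, replacing $I$ by $I'$ lowers the criterion by

$$
\sum_{j\in I\triangle I'}|z_j^2-\lambda|\ge h\sum_{j\in I\triangle I'}|\xi_j|\ge\frac{hi^2}{200k}.
$$

On the other hand,

$$
W(I')^2\le2W(I)^2+2(2\gamma hi)^2<\lambda+\frac{hi^2}{200k}.
$$

Every model containing factor 0 is thus strictly worse than $[k]\setminus I$, which is the unique maximizer.

The limiting population gain from adding factor 0 to this model is

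$$
\frac{(m_0+\gamma h|I|)^2}{1+\gamma^2|I|}\ge\frac{\gamma^2(k\phi_0-5h\sqrt k)^2}{2}>\frac{c_2N}{\sqrt\lambda}
$$

for a universal $c_2>0$. Reducing $c_1$ if necessary ensures that $c_2N/\sqrt\lambda\ge2\lambda$.

These conclusions hold with probability at least $0.96$ in the limit. There are finitely many models and the inequalities are strict, so they hold with probability at least $0.9$ for all large $T$. □
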